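\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\def\Hat{\widehat}
\def\ra{\rangle}
\def\la{\langle}
\def\ve{\varepsilon}
\def\B{\mathbb B}
\def\R{\mathbb R}
\def\N{\mathbb N}
\def\ox{\bar{x}}
\def\ov{\bar{v}}
\def\h{\hfill\square}
\def\dn{\downarrow}
\def\O{\Omega}
\def\ph{\varphi}
\def\cP{\mathcal P}
\def\cW{\mathcal W}
\def\cE{\mathcal E}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
\textbf{GENERIC DIFFERENTIABILITY OF INFIMAL CONVOLUTIONS: CHARACTERIZATIONS AND THE SIZE OF THE EXCEPTIONAL SET}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small \textbf{Abstract.} On a reflexive Banach space, all infimal convolutions with a given convex kernel are strictly differentiable on a residual set if and only if the kernel is smooth. No Kadec property, uniformity or attainment is needed, and the statement characterizes reflexivity among spaces with a smooth norm. We then ask whether the exceptional set is smaller than meager. In a separable space it is always Gaussian null if and only if the kernel is uniformly G\^ateaux smooth. For Fr\'echet differentiability it need not be $\sigma$-porous. Every separable reflexive space without the Banach--Saks property has a locally uniformly rotund, Fr\'echet smooth norm and a closed set for which nearest points and Fr\'echet subgradients of the distance both fail to exist on a non-$\sigma$-porous set. Thus Lau's theorem on nearest points has no porosity version in general. We show that it does have one for every Kadec norm on a superreflexive space.}

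\medskip
\noindent {\bf Key words.} infimal convolution, distance function, strict differentiability, reflexivity, nearest points, $\sigma$-porous set.\\[1ex]
{\bf Mathematics Subject Classification:} 49J52, 46G05, 46B20, 41A65

\section{Introduction}

Let $X\ne\{0\}$ be a real Banach space with dual $X^*$ and closed unit ball $\B$, and put $\B(x;r):=x+r\B$. We call $\ph:X\to[0,\infty)$ a \emph{kernel} if it is convex, is bounded on bounded sets, and has bounded sublevel sets. If $f:X\to(-\infty,\infty]$ is proper and bounded below, its \emph{infimal convolution} with the kernel $\ph$ is
\begin{equation}\label{infcon}
(f\oplus\ph)(x):=\inf\{f(w)+\ph(w-x)\;|\;w\in X\}.
\end{equation}
These hypotheses on $f$ and $\ph$ remain in force everywhere below.

The kernel $\alpha\|\cdot\|^2$ gives the Moreau envelope. For a second example, let $F$ be a closed bounded convex neighborhood of the origin, with Minkowski function $\rho_F$. If $f$ is the indicator function of a nonempty set $\O$, then $f\oplus\rho_F$ is the \emph{minimal time function}
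$$T_F(x;\O)=\inf\{\rho_F(w-x)\;|\;w\in\O\}.$$
For $F=\B$ this is the \emph{distance function} $d(x;\O)$.

Infimal convolution is used to regularize $f$, so it is natural to ask which kernels make $f\oplus\ph$ differentiable at most points, whatever $f$ is. Nam and Cuong \cite{NC} estimated the subdifferentials of (\ref{infcon}) through the points where the infimum is attained, and deduced strict differentiability in finite dimensions when this point is unique and stable.

In infinite dimensions the question has been studied mainly for distance functions, and the results known to us ask for more than smoothness of the norm. One line of work relies on nearest points. By Lau's theorem \cite{Lau}, these exist on a residual set when $X$ is reflexive and the norm is Kadec, and generic differentiability is then derived from them; see \cite{BF,Fitz}. Without the Kadec property, nearest points can be absent on an open set \cite{Kon}. A second line relies on further conditions on the norm, chiefly uniform G\^ateaux smoothness; see \cite{BFG,BM,dBFG,Z83,Z84a}. For the size of the exceptional sets, De Blasi, Myjak and Papini \cite{DMP} replaced ``meager'' by ``$\sigma$-porous'' in Lau's theorem when the norm is uniformly convex. The porosity results of \cite{RZ,Z84b} also use uniform properties of the norm. The survey \cite{BG} discusses obtaining such results from Fr\'echet subdifferentiability outside a $\sigma$-porous set.

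We give answers in terms of category, measure and porosity.
\begin{itemize}
\item On a reflexive space, smoothness of the kernel is necessary and sufficient for generic strict differentiability of all infimal convolutions (Theorem \ref{main}). The sufficiency fails, after renorming, on every nonreflexive space with a smooth norm (Theorem \ref{refl}).
\item On a separable space, uniform G\^ateaux smoothness is necessary, and not only sufficient, for strict differentiability almost everywhere (Theorem \ref{ae}).
\item ``Meager'' cannot be replaced by ``$\sigma$-porous'' in Lau's theorem or in our theorem on generic Fr\'echet differentiability, even for locally uniformly rotund, Fr\'echet smooth norms (Theorem \ref{nonporous}). In Lau's theorem it can be so replaced for every Kadec norm on a superreflexive space (Theorem \ref{porous}).
\end{itemize}

Section 2 collects definitions and quoted results. Section 3 constructs a substitute for the projection. Sections 4, 5 and 6 treat category, measure and porosity, in this order.

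\section{Preliminaries}

We use \cite{DGZ,M} as general references. Let $g:X\to\R$ be locally Lipschitz. Its \emph{Fr\'echet subdifferential} $\Hat\partial g(x)$ consists of all $x^*\in X^*$ with $g(x+z)\ge g(x)+\la x^*,z\ra-o(\|z\|)$. When $X$ is reflexive, the \emph{limiting subdifferential} $\partial g(x)$ consists of the weak limits of sequences $x_k^*\in\Hat\partial g(x_k)$ with $x_k\to x$. For the convex function $\ph$ and $\eta\ge0$ we put
$$\partial_\eta\ph(v):=\{p\in X^*\;|\;\ph(v+z)\ge\ph(v)+\la p,z\ra-\eta\ \mbox{ for all }z\in X\},$$
so that $\partial_0\ph=\partial\ph$.

The function $g$ is \emph{Hadamard} (resp.\ \emph{Fr\'echet}) \emph{strictly differentiable} at $\ox$ with derivative $x^*$ if
$$\lim_{x\to\ox,\ t\dn0}\frac{g(x+td)-g(x)}{t}=\la x^*,d\ra$$
uniformly for $d$ in compact (resp.\ bounded) sets. We need the following facts.

\medskip
\noindent{\bf(F1)} \cite[Theorem 3.49]{M} If $X$ is reflexive, $a\ne b$ and $\ve>0$, then there are a point $c$ within $\ve$ of $[a,b]$ and $x^*\in\Hat\partial g(c)$ with $g(b)-g(a)\le\la x^*,b-a\ra+\ve$. In particular, $\Hat\partial g$ is nonempty on a dense set.\\[1ex]
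{\bf(F2)} \cite[Theorem 6.1]{NC} Let $X$ be reflexive. If $\|x_k^*-x^*\|\to0$ whenever $x_k\to\ox$ and $x_k^*\in\Hat\partial g(x_k)$, then $g$ is Fr\'echet strictly differentiable at $\ox$ with derivative $x^*$.\\[1ex]
{\bf(F3)} (\v Smulyan) If $\ph$ is G\^ateaux (resp.\ Fr\'echet) differentiable at $v$, $v_k\to v$ and $p_k\in\partial\ph(v_k)$, then $p_k\to\nabla\ph(v)$ weakly$^*$ (resp.\ in norm).\\[1ex]
{\bf(F4)} \cite[Theorem 8]{JR} A weakly upper semicontinuous mapping from a metric space to the nonempty weakly compact subsets of a reflexive space has a selection of the first Baire class for the norm topology. If the metric space is complete, the selection is therefore norm continuous at all points of a dense $G_\delta$ set.\\[1ex]
{\bf(F5)} \cite{Phelps} If $X$ is separable, then $g$ is G\^ateaux differentiable outside a \emph{Gaussian null} set, that is, a Borel set that is null for every nondegenerate Gaussian measure.

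\medskip
A set $P$ is \emph{porous at} $x$ if $\limsup_{y\to x}d(y;P)/\|y-x\|>0$, and \emph{porous} if it is porous at each of its points. It is \emph{uniformly porous} if there are $c,r_0>0$ such that every ball $\B(x;r)$ with $x\in P$ and $0<r\le r_0$ contains a ball of radius $cr$ that misses $P$. The prefix $\sigma$ indicates a countable union. These notions are unchanged by equivalent renorming.

A kernel, in particular a norm, is \emph{Kadec} if $v_k\to v$ weakly and $\ph(v_k)\to\ph(v)$ together imply $\|v_k-v\|\to0$. We abbreviate ``locally uniformly rotund'' to LUR.

To treat general kernels and minimal time functions together, we distinguish two cases.

\medskip
\noindent{\bf(K)} Here $\ph$ is any kernel, $V:=X$, $\cE$ is the class of all functions $f\oplus\ph$, and $D_u:=X$ for $u\in\cE$.\\[1ex]
{\bf(T)} Here $\ph=\rho_F$, $V:=\{v\;|\;\rho_F(v)=1\}$, $\cE$ is the class of all functions $T_F(\cdot;\O)$, and $D_u:=\{x\;|\;u(x)>0\}$ for $u\in\cE$.

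\medskip
In both cases we call $\ph$ \emph{G\^ateaux} (resp.\ \emph{Fr\'echet}) \emph{smooth} if it is differentiable in that sense at every point of $V$. Replacing $f$ by its lower semicontinuous hull, or $\O$ by its closure, does not change the function in $\cE$.

\section{General Properties of Minimizing Sequences}

This section replaces exact minimizers in (\ref{infcon}) by weak limits of approximate ones. Write $u:=f\oplus\ph$, let $\cP(x)$ be the set where the infimum (\ref{infcon}) is attained, and put
$$\cP(x;\eta):=\{w\in X\;|\;f(w)+\ph(w-x)<u(x)+\eta\}.$$
The sets $\cP(x;1)$ are uniformly bounded as $x$ ranges over a bounded set. The kernel is Lipschitz on bounded sets, and hence so is $u$; see \cite[Proposition 3.3]{NC}. Consequently, for every $x$ and $\eta\in(0,1]$,
\begin{equation}\label{near}
\cP(y;\eta/2)\subset\cP(x;\eta)\ \mbox{ for all $y$ sufficiently close to $x$}.
\end{equation}
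A sequence $\{w_k\}$ is \emph{minimizing at} $x$ if $f(w_k)+\ph(w_k-x)\to u(x)$. For distance functions the next lemma goes back to \cite{BF}.

\begin{Lemma}\label{key} Let $x^*\in\Hat\partial u(x)$, let $\{w_k\}$ be minimizing at $x$, and put $v_k:=w_k-x$. Then
$$\ph(v_k)+\la x^*,v_k\ra\to\inf_{y\in X}\{\ph(y)+\la x^*,y\ra\}>-\infty.$$
\end{Lemma}
{\bf Proof.} Put $\gamma_k:=f(w_k)+\ph(v_k)-u(x)$. Fix $y\in X$, $\ve>0$ and $R>\sup_k\|v_k-y\|$. Choose $t\in(0,1)$ such that $u(x+z)-u(x)\ge\la x^*,z\ra-\ve\|z\|$ for $\|z\|\le tR$. With $z=t(v_k-y)$, convexity of $\ph$ gives
\begin{align*}
t\la x^*,v_k-y\ra-t\ve R&\le f(w_k)+\ph\big((1-t)v_k+ty\big)-u(x)\\
&\le\gamma_k+t\big(\ph(y)-\ph(v_k)\big).
\end{align*}
Since $\gamma_k\to0$, we obtain $\limsup_k[\ph(v_k)+\la x^*,v_k\ra]\le\ph(y)+\la x^*,y\ra+\ve R$. Here $\ve$ and $y$ are arbitrary. The infimum is finite because $\{v_k\}$ is bounded. $\h$

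Define the \emph{weak projection} by
$$\cW(x):=\bigcap_{\eta>0}{\rm cl}_w\,\cP(x;\eta),$$
where ${\rm cl}_w$ is the weak closure.

\begin{Proposition}\label{W} Let $X$ be reflexive. Then $\cW$ has nonempty weakly compact values and is weakly upper semicontinuous. Moreover,
\begin{equation}\label{incl}
\Hat\partial u(x)\subset-\partial\ph(w-x)\ \mbox{ for all }x\in X,\ w\in\cW(x).
\end{equation}
In case {\rm(T)}, if $\Hat\partial u(x)\ne\emptyset$, then $\rho_F(w-x)\ge u(x)$ for all $w\in\cW(x)$.
\end{Proposition}
{\bf Proof.} For $\eta\le1$ the sets ${\rm cl}_w\,\cP(x;\eta)$ are nested, nonempty and weakly compact. So $\cW(x)$ is nonempty and weakly compact, and any weakly open set containing $\cW(x)$ contains one of them. By (\ref{near}) that open set contains $\cW(y)$ for all $y$ near $x$.

Let $x^*\in\Hat\partial u(x)$, $\mu:=\inf(\ph+x^*)$ and $\ve>0$. By Lemma \ref{key} there is $\eta>0$ such that
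\begin{equation}\label{sub}
\ph(w-x)+\la x^*,w-x\ra\le\mu+\ve\ \mbox{ for all }w\in\cP(x;\eta).
\end{equation}
This inequality defines a closed convex set, so it also holds on $\cW(x)$. Hence $w-x$ minimizes $\ph+x^*$ for every $w\in\cW(x)$, which is (\ref{incl}).

In case (T) homogeneity gives $\mu=0$, that is, $-x^*\le\rho_F$. By (\ref{sub}) we have $\la-x^*,w-x\ra\ge u(x)-\ve$ on $\cP(x;\eta)$, and hence on $\cW(x)$. The last assertion follows. $\h$

The next theorem gives the estimate through $\partial\ph$ of \cite[Proposition 5.7]{NC} and the conclusion of \cite[Proposition 6.4]{NC} at generic points of any reflexive space. It makes no hypothesis on $\cP$, which may be empty-valued there.

\begin{Theorem}\label{sel} Let $X$ be reflexive. There are a selection $\pi$ of $\cW$ of the first Baire class and a dense $G_\delta$ set $G\subset X$ such that the following hold for all $\ox\in G$, with $\ov:=\pi(\ox)-\ox$.\\[1ex]
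{\rm\bf(i)} $\partial u(\ox)\subset-\partial\ph(\ov)$.\\
{\rm\bf(ii)} If $\ph$ is G\^ateaux (resp.\ Fr\'echet) differentiable at $\ov$, then $u$ is Hadamard (resp.\ Fr\'echet) strictly differentiable at $\ox$, with derivative $-\nabla\ph(\ov)$.\\
{\rm\bf(iii)} In case {\rm(T)}, $\ov\ne0$ whenever $u(\ox)>0$.
\end{Theorem}
{\bf Proof.} Take $\pi$ from (F4), and let $G$ be its set of points of norm continuity. Let $x_k\to\ox\in G$ and $x_k^*\in\Hat\partial u(x_k)$. By (\ref{incl}),
$$-x_k^*\in\partial\ph(v_k),\ \mbox{ where }v_k:=\pi(x_k)-x_k\to\ov\mbox{ in norm}.$$
Passing to the limit in the subgradient inequality gives (i). Such sequences exist by (F1), and in case (T) they satisfy $\rho_F(v_k)\ge u(x_k)$. This gives (iii). The Fr\'echet part of (ii) follows from (F3) and (F2).

For the G\^ateaux part, let $y_k\to\ox$ and $t_k\dn0$, and let the vectors $d_k\ne0$ lie in a compact set. By (F1) there are $x_k\to\ox$ and $x_k^*\in\Hat\partial u(x_k)$ with
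$$\frac{u(y_k+t_kd_k)-u(y_k)}{t_k}\le\la x_k^*,d_k\ra+\frac1k.$$
By (F3), $x_k^*\to-\nabla\ph(\ov)$ weakly$^*$, and hence uniformly on compact sets. So the right side equals $-\la\nabla\ph(\ov),d_k\ra+o(1)$. Interchanging the endpoints in (F1) gives the matching lower estimate. $\h$

\section{Characterizations for Generic Differentiability}

We now turn to converse statements. They all come from one obstruction, which may be present even when $\ph$ is differentiable everywhere.

\begin{Definition}{\rm A \emph{corner} of $\ph$ is a sequence of pairs $(p_n,q_n)$ in $X^*$ such that $p_n,q_n\in\partial_{\eta_n}\ph(v_n)$ for some bounded sequence $\{v_n\}\subset V$ and some $\eta_n\to0$.}
\end{Definition}

Fix a measurable set $E\subset\R$ such that both $E$ and its complement have positive measure in every interval, and let $\theta(t):=\int_0^t\chi_E$. Then $\theta$ is $1$-Lipschitz, and every interval contains points where $\theta'=1$ and points where $\theta'=0$. For each $j$, consider the points $t$ at which $(\theta(t+r)-\theta(t))/r$ takes values both above $3/4$ and below $1/4$ for $r\in(0,1/j)$. They form a dense open set. So $\theta$ has no right derivative at the points of a residual set.

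In finite dimensions, nonsmooth norms are known to produce irregular distance functions \cite{BM,Z83}. Functions of the form (\ref{bad}) also appear as irregular solutions of eikonal equations in \cite[Example 3.1]{LT}. The point of the next lemma is that a corner suffices to produce them.

\begin{Lemma}\label{corner} In case {\rm(K)} or {\rm(T)}, let $(p_n,q_n)$ be a corner with $p_n\to p$ and $q_n\to q$ weakly$^*$, and let the convergence be uniform on a nonempty set $K\subset\B$. Put $\ell:=-(p+q)/2$ and $\tau:=(q-p)/2$. Then there are $u\in\cE$ and $c\in\R$ such that $\B\subset D_u$ and
\begin{equation}\label{bad}
u(x)=c+\la\ell,x\ra+\theta(\la\tau,x\ra)\ \mbox{ for all }x\in K.
\end{equation}
\end{Lemma}
{\bf Proof.} We may assume $\eta_n\le1/2$. Put $\ve_n:=\sup_K(|p_n-p|+|q_n-q|)$. For $n\in\N$ and $|s|\le\|\tau\|$ define
$$m_{n,s}(x):=c+\theta(s)+\ve_n+\max\{-\la p_n,x\ra-s,\ -\la q_n,x\ra+s\}.$$
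The sequences $\{p_n\}$ and $\{q_n\}$ are bounded, so we can fix $c$ and $C$ with $1\le m_{n,s}\le C$ on $\B$ for all $n,s$. Since $-p=\ell+\tau$ and $-q=\ell-\tau$,
\begin{equation}\label{w1}
0\le m_{n,s}(x)-\big[c+\la\ell,x\ra+\theta(s)+|\la\tau,x\ra-s|\big]\le2\ve_n\ \mbox{ for }x\in K.
\end{equation}
We claim that there are $u_{n,s}\in\cE$ with
\begin{equation}\label{w2}
m_{n,s}\le u_{n,s}\le m_{n,s}+2C\eta_n\ \mbox{ on }\B.
\end{equation}
Write $m=m_{n,s}$, and note that
\begin{equation}\label{w3}
m(x)-m(y)\le\max\{\la p_n,y-x\ra,\la q_n,y-x\ra\}\ \mbox{ for all }x,y\in X.
\end{equation}

In case (K) put $f_{n,s}(v_n+y):=m(y)-\ph(v_n)+\eta_n$ for $y\in\B$, and $f_{n,s}:=\infty$ elsewhere. Then
$$u_{n,s}(x):=(f_{n,s}\oplus\ph)(x)=\inf_{y\in\B}\{m(y)+\ph(v_n+y-x)-\ph(v_n)+\eta_n\}.$$
This is at least $m(x)$, by (\ref{w3}) and the definition of a corner. The choice $y=x$ gives the upper bound in (\ref{w2}).

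In case (T) we have $p_n,q_n\le\rho_F$ and $\la p_n,v_n\ra,\la q_n,v_n\ra\ge1-\eta_n$. Put $\O_{n,s}:=\{m\le0\}$ and $u_{n,s}:=T_F(\cdot;\O_{n,s})$. By (\ref{w3}), $u_{n,s}\ge m$. For $t\ge0$ we have $m(x+tv_n)\le m(x)-t(1-\eta_n)$. So $\O_{n,s}\neq\emptyset$ and $u_{n,s}\le m/(1-\eta_n)$ on $\B$. This proves (\ref{w2}).

The function $u:=\inf_{n,s}u_{n,s}$ belongs to $\cE$. Indeed, it corresponds to $\inf_{n,s}f_{n,s}$, which is bounded below, or to $\bigcup_{n,s}\O_{n,s}$. Also $u\ge1$ on $\B$. Since $\theta$ is $1$-Lipschitz, the bracket in (\ref{w1}) is smallest at $s=\la\tau,x\ra$. Now (\ref{bad}) follows from (\ref{w1}) and (\ref{w2}). $\h$

\begin{Corollary}\label{nec} Suppose that $\ph$ has a constant corner $(p,q)$ with $p\ne q$. Then some $u\in\cE$ is Hadamard strictly differentiable at no point of ${\rm int}\,\B$, and is G\^ateaux differentiable only on a meager subset of it. In particular, on any Banach space, if all distance functions are G\^ateaux differentiable on residual sets, then the dual norm is strictly convex.
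\end{Corollary}
{\bf Proof.} Apply Lemma \ref{corner} with $K=\B$. The functional $\tau\ne0$ is continuous and open, so preimages of residual sets are residual, and the first assertion follows from the properties of $\theta$. If $\|p\|=\|q\|=\|p+q\|/2=1$, then unit vectors $v_n$ with $\la p+q,v_n\ra\to2$ show that $(p,q)$ is a constant corner of the norm. $\h$

\begin{Theorem}\label{main} Let $X$ be reflexive. In each of the cases {\rm(K)} and {\rm(T)}, these conditions are equivalent.\\[1ex]
{\rm\bf(i)} $\ph$ is G\^ateaux smooth.\\
{\rm\bf(ii)} Every $u\in\cE$ is Hadamard strictly differentiable on a residual set.\\
{\rm\bf(iii)} Every $u\in\cE$ is Hadamard strictly differentiable on a dense set.\\
{\rm\bf(iv)} Every $u\in\cE$ is G\^ateaux differentiable on a residual set.\\[1ex]
If $\ph$ is Fr\'echet smooth, then every $u\in\cE$ is Fr\'echet strictly differentiable on a residual set.
\end{Theorem}
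{\bf Proof.} Theorem \ref{sel} gives (i)$\Longrightarrow$(ii) and the last assertion on $D_u$. In case (T), $u$ vanishes on the closed set $X\setminus D_u$, whose boundary is nowhere dense, so both statements hold on $X$. Clearly (ii) implies (iii) and (iv). If (i) fails, then $\partial\ph(v)$ contains two points $p\ne q$ for some $v\in V$. They form a constant corner, and (iii) and (iv) fail by Corollary \ref{nec}. $\h$

Reflexivity cannot be weakened. The norm used to show this is a variant of Klee's smooth norm with a nonrotund dual; see \cite{GMZ,Klee}.

\begin{Theorem}\label{refl} Let the norm of $X$ be G\^ateaux (resp.\ Fr\'echet) smooth. These conditions are equivalent.\\[1ex]
{\rm\bf(i)} $X$ is reflexive.\\
{\rm\bf(ii)} For every equivalent G\^ateaux (resp.\ Fr\'echet) smooth norm, every distance function is G\^ateaux differentiable on a residual set.
\end{Theorem}
{\bf Proof.} Theorem \ref{main} gives (i)$\Longrightarrow$(ii). Let $X$ be nonreflexive and write $X=\R\oplus Z$. By James' theorem some $z^*\in Z^*$ of norm one does not attain its norm. The sublinear functions $\|z\|\pm\la z^*,z\ra$ are then positive for $z\ne0$. Hence
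$$N(t,z):=\sqrt{t^2+(\|z\|-\la z^*,z\ra)^2}+\sqrt{t^2+(\|z\|+\la z^*,z\ra)^2}$$
is sublinear and even. It is an equivalent norm, since $N(t,z)\ge2\max\{|t|,\|z\|\}$. At points with $z\ne0$ it is as smooth as $\|\cdot\|$. Near a point $(t_0,0)$ with $t_0\ne0$ it equals $2|t|+O(\|z\|^2)$, so it is Fr\'echet differentiable there.

The two functionals $(t,z)\mapsto2\la z^*,z\ra\pm t$ are dominated by $N$. Take unit vectors $z_n\in Z$ with $\la z^*,z_n\ra\to1$, and put $v_n:=(0,z_n/2)$. Then $N(v_n)=1$, and both functionals tend to $1$ along $\{v_n\}$. They form a constant corner of $N$, so (ii) fails by Corollary \ref{nec}. $\h$

\section{Characterizations for Differentiability Almost Everywhere}

Measure singles out a smaller class of kernels than category does. We call $\ph$ \emph{uniformly G\^ateaux smooth} if, for every $d\in X$ and every bounded $V_0\subset V$,
$$\sup_{v\in V_0}\,[\ph(v+td)+\ph(v-td)-2\ph(v)]=o(t)\ \mbox{ as }t\dn0.$$
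For distance functions the sufficiency of this condition in the next theorem is known \cite{BFG,BM,Z83}, and we include the short argument. Our contribution is its necessity.

\begin{Theorem}\label{ae} Let $X$ be separable. In each of the cases {\rm(K)} and {\rm(T)}, these conditions are equivalent.\\[1ex]
{\rm\bf(i)} $\ph$ is uniformly G\^ateaux smooth.\\
{\rm\bf(ii)} Every $u\in\cE$ has one-sided directional derivatives at all points of $D_u$.\\
{\rm\bf(iii)} Every $u\in\cE$ is Hadamard strictly differentiable at each point of $D_u$ where it is G\^ateaux differentiable.\\
{\rm\bf(iv)} Every $u\in\cE$ is Hadamard strictly differentiable on $D_u$ outside a Gaussian null set.
\end{Theorem}
{\bf Proof.} Assume (i), and fix $\ox\in D_u$ and $d\in X$. For $y$ near $\ox$ and $w\in\cP(y;1)$, the vectors $v=w-y$ stay in a bounded set. In case (T) the numbers $\rho_F(v)$ also stay away from $0$. By (i), convexity, and homogeneity in case (T), there is $\omega(t)\to0$ such that all these $v$ satisfy
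$$\frac{\ph(v-td)-\ph(v)}t+\frac{\ph(v+rd)-\ph(v)}r\le\omega(t)\ \mbox{ for }0<r\le t.$$
Letting $w$ run through a minimizing sequence at $y$ gives
$$\frac{u(y+td)-u(y)}t\le\frac{u(y)-u(y-rd)}r+\omega(t).$$
Put $x=y-rd$. Let $x\to\ox$ and $r\dn0$, and then let $t\dn0$. We obtain
$$\limsup_{t\dn0}\frac{u(\ox+td)-u(\ox)}t\le\liminf_{x\to\ox,\ r\dn0}\frac{u(x+rd)-u(x)}r.$$
This gives (ii). Applied to $d$ and $-d$ it gives (iii), the uniformity on compact sets coming from the Lipschitz property of $u$. By (F5), (iii) implies (iv).

Now suppose that (i) fails. There are $d\in X$, $\ve>0$, $t_n\dn0$ and a bounded sequence $\{v_n\}\subset V$ with
$$\ph(v_n+t_nd)+\ph(v_n-t_nd)-2\ph(v_n)\ge\ve t_n.$$
Choose $p_n\in\partial\ph(v_n+t_nd)$ and $q_n\in\partial\ph(v_n-t_nd)$. Then $\la p_n-q_n,d\ra\ge\ve$. Since $\ph$ is Lipschitz on bounded sets, $(p_n,q_n)$ is a bounded corner with $\eta_n=O(t_n)$. By separability we may assume that $p_n\to p$ and $q_n\to q$ weakly$^*$, and then $p\ne q$.

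Let $\{x_j\}$ be dense in the unit sphere and put
$$K:=\Big\{\sum_{j\ge1}t_j2^{-j}x_j\;\Big|\;|t_j|\le1\Big\}.$$
This set is compact and convex, and its span is dense. It has positive measure for the law of $\sum_j\xi_j4^{-j}x_j$, where the $\xi_j$ are independent standard normal variables. So it is not Gaussian null. The convergence of $p_n$ and $q_n$ is uniform on $K$, and Lemma \ref{corner} provides $u\in\cE$ satisfying (\ref{bad}).

Given $x\in K$, choose $y\in K$ with $\la\tau,y-x\ra\ne0$. At points of $[x,y]$ arbitrarily near $x$, the derivative of $u$ in the direction $y-x$ takes both values $\la\ell,y-x\ra$ and $\la\ell+\tau,y-x\ra$. So $u$ is Hadamard strictly differentiable at no point of $K$, and (iv) fails. Since $\theta$ lacks a right derivative on a dense set, (ii) fails too. $\h$

\section{Porosity of the Exceptional Set}

We finally ask whether the exceptional sets in Lau's theorem and in Theorem \ref{main} are $\sigma$-porous. The answer depends on the isomorphic type of the space.

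An \emph{asymptotically uniformly smooth} norm (see \cite{JLPS}) has the following property, which is all that we use. For all $C,\delta>0$ there is $R>0$ such that
\begin{equation}\label{aus}
\limsup_k\|y+e_k\|<\|y\|+\delta\ \mbox{ if }\|y\|\ge R,\ \|e_k\|\le C,\ e_k\to0\mbox{ weakly}.
\end{equation}
Uniformly smooth norms are of this kind, so every superreflexive space has an equivalent such norm.

\begin{Theorem}\label{porous} Let $X$ be reflexive and admit an equivalent asymptotically uniformly smooth norm. Let $f$ be lower semicontinuous and let $\ph$ be Kadec. Then there is a $\sigma$-uniformly porous set $Z$ such that, for $x\notin Z$, every minimizing sequence at $x$ has a subsequence converging to a point of $\cP(x)$. If moreover $X$ is separable and $\ph$ is Fr\'echet differentiable on $X$, then $Z$ can be chosen so that $f\oplus\ph$ is Fr\'echet strictly differentiable outside $Z$.
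\end{Theorem}
{\bf Proof.} Keeping $\ph$ unchanged, renorm $X$ so that (\ref{aus}) holds. Let $Z_j$ be the set of $x\in j\B$ having a minimizing sequence such that $v_k:=w_k-x\to v$ weakly and $\ph(v_k)\ge\ph(v)+1/j$ for all $k$. Outside $\bigcup_jZ_j$, every minimizing sequence has a subsequence with $v_k\to v$ weakly and $\ph(v_k)\to\ph(v)$. This subsequence converges in norm, and its limit lies in $\cP(x)$. So we must show that $Z_j$ is uniformly porous.

Put $\ve:=1/j$. For $x\in Z_j$ the vectors $e_k:=v_k-v$ tend weakly to $0$, and eventually $\|e_k\|\le C$, where $C$ depends only on $j$. For $0<r\le1$, convexity gives $u(x+re_k)\le f(w_k)+\ph(v_k)-r\ve$. Thus
\begin{equation}\label{desc}
u(x+re_k)\le u(x)-r\ve/2\ \mbox{ for all large }k.
\end{equation}
Let $L>0$ be a Lipschitz constant of $u$ on $(j+C)\B$, and put $\delta:=\ve/(12L)$. Take $R$ from (\ref{aus}) and an integer $n>4L(R+C)/\ve$.

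Fix $x_0\in Z_j$ and $r\in(0,1]$. Suppose that $Z_j$ meets every ball of radius $\delta r$ whose center is within $n(C+\delta)r$ of $x_0$. Using (\ref{desc}) and (\ref{aus}), we choose successively $d_i\in C\B$ and $x_i\in Z_j\cap\B(x_{i-1}+rd_i;\delta r)$, for $i=1,\dots,n$, such that
\begin{gather*}
u(x_{i-1}+rd_i)\le u(x_{i-1})-r\ve/2,\\
\|d_1+\dots+d_i\|\le\max\{R+C,\ \|d_1+\dots+d_{i-1}\|+\delta\}.
\end{gather*}
Then
$$nr(\ve/2-L\delta)\le u(x_0)-u(x_n)\le L\|x_n-x_0\|\le Lr(R+C+2n\delta).$$
This says that $n\ve/4\le L(R+C)$, contrary to the choice of $n$. So one of these balls misses $Z_j$, and $Z_j$ is uniformly porous.

For the last assertion, take $d$ from a countable dense set, rationals $\alpha<\beta$, and $j\in\N$. Let $P$ be the set of $x\in j\B$ with $u(x+td)\le u(x)+\alpha t$ and $u(x-td)\le u(x)-\beta t$ for all $t\in(0,1/j]$. Let $L'>0$ be a Lipschitz constant of $u$ on $(j+\|d\|)\B$. For $x,y\in P$, the first inequality at $x$ and the second at $y$ give $(\beta-\alpha)t\le2L'\|y-x-td\|$. So $P$ is uniformly porous. Let $Z$ be the union of all these sets $P$ and all the $Z_j$, and let $x\notin Z$.

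Each $w\in\cP(x)$ gives $u(x+z)\le u(x)-\la\nabla\ph(w-x),z\ra+o(\|z\|)$. Since $x$ lies in no set $P$, the gradient $\nabla\ph(w-x)$ has the same value $p$ for all $w\in\cP(x)$. The set $\cP(x)$ is compact, and for each $\gamma>0$ the weakly closed set $\cP(x)+\gamma\B$ contains some $\cP(x;\eta)$. By (\ref{near}) it contains $\cW(y)$ for $y$ near $x$. By (\ref{incl}) and (F3), the hypothesis of (F2) holds at $x$ with $x^*=-p$. $\h$

In particular, in a superreflexive space with any Kadec norm, the points without a nearest point in a given closed set form a $\sigma$-uniformly porous set.

The rest of the section shows that reflexivity alone is not enough, even for the weaker notion of porosity. A space has the \emph{Banach--Saks property} if every bounded sequence has a subsequence with norm convergent arithmetic means. There are separable reflexive spaces without it \cite{Bae}.

\begin{Theorem}\label{nonporous} Let $X$ be a separable reflexive space without the Banach--Saks property. Then $X$ has an equivalent LUR, Fr\'echet smooth norm, a nonempty closed set $\O$, and a set $A\subset X\setminus\O$ that is not $\sigma$-porous, such that every $x\in A$ satisfies the following.\\[1ex]
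{\rm\bf(i)} $x$ has no nearest point in $\O$.\\
{\rm\bf(ii)} $\Hat\partial d(x;\O)=\emptyset$.
\end{Theorem}

We first fix a convenient norm and define $A$. Call a nonempty finite set $J\subset\N$ \emph{admissible} if $\#J\le\min J$. By \cite{Beau}, $X$ contains a normalized weakly null sequence $\{e_m\}$ such that, for some $\delta>0$,
$$\delta\sum_{m\in J}|t_m|\le\Big\|\sum_{m\in J}t_me_m\Big\|$$
for all admissible $J$ and all scalars $t_m$. By Odell's theorem \cite{Odell}, after passing to a subsequence we also have
$$\Big\|\sum_{m\in J}t_me_m\Big\|\le3\Big\|\sum_mt_me_m\Big\|$$
for all admissible $J$ and all finitely supported $(t_m)$. Both estimates pass to subsequences. Keeping only every second term, we may assume that $Y:=\overline{\rm span}\{e_m\}$ has infinite codimension.

By the Hahn--Banach theorem there are $x_J^*\in(3/\delta)\B_{X^*}$ with $\la x_J^*,e_m\ra=\chi_J(m)$ for all $m$. Replace the norm by $\max\{\|x\|,\sup_J|\la x_J^*,x\ra|\}$, which we denote again by $\|\cdot\|$. Then $\|e_m\|=1$ and
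\begin{equation}\label{l1}
\Big\|\sum_{m\in J}e_m\Big\|=\#J\ \mbox{ for all admissible }J.
\end{equation}
Put $\nu(x):=d(x;Y)$ and $N_0:=\|\cdot\|+\nu$. Define
$$\rho_0:=1/5,\qquad\sigma_i:=2^{-i}\rho_{i-1},\qquad\rho_i:=2^{-i-6}\sigma_i\quad(i\ge1),$$
and let $B_0:=\rho_0\B$. For each $i\ge1$ choose $M_i\subset2B_0$ such that
\begin{equation}\label{net}
d(y;M_i)<\sigma_i\ \mbox{ for }y\in B_0,\qquad\nu(a-b)\ge\sigma_i/4\ \mbox{ for distinct }a,b\in M_i.
\end{equation}
To do so, take $\{y_j\}$ dense in $B_0$ and put $a_j:=y_j+z_j$. Here $z_j$ is given by Riesz's lemma: it has norm $\sigma_i/2$ and distance at least $\sigma_i/4$ from $Y+{\rm span}\{y_j,a_1,\dots,a_{j-1}\}$. Finally, let $I_n:=\{i\;|\;n^2\le i<(n+1)^2\}$ and
$$A:=B_0\cap\bigcap_{n\ge1}\ \bigcup_{i\in I_n}\ \bigcup_{a\in M_i}\B(a;\rho_i).$$

The proof of the first lemma follows Foran's method; see \cite{Z05}.

\begin{Lemma}\label{A} The set $A$ is not $\sigma$-porous.
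\end{Lemma}
{\bf Proof.} Consider finite or infinite sequences of balls $B_n=\B(a_n;r_n)$ starting with $B_0$, where for $n\ge1$ we have $i_n\in I_n$, $a_n\in M_{i_n}$ and $r_n=\rho_{i_n}$. For $k\ge1$ call the step from $B_{n-1}$ to $B_n$ \emph{$k$-good} if
$$i_n\le(n+1)^2-k\ \mbox{ and }\ \|a_n-a_{n-1}\|\le2^{-k}r_{n-1}.$$
A $(k+1)$-good step is $k$-good. Call the sequence a \emph{chain} if all its steps are $1$-good. The balls of a chain are nested, and an infinite chain shrinks to a point of $A$. If $n\ge k$, then (\ref{net}) provides a $k$-good step from $B_{n-1}$, with $i_n=n^2$. For a finite chain $\beta=(B_0,\dots,B_l)$, let $F_k(\beta)$ be the set of limit points of the infinite chains that extend $\beta$ by $k$-good steps.

We claim that, if $l\ge k$, then $F_k(\beta)$ is porous at no point $x\in F_{k+1}(\beta)$. Let $\{B_n\}$ be an extension of $\beta$ by $(k+1)$-good steps that shrinks to $x$. For $y\ne x$ near $x$, let $n$ be the largest index with $\|y-x\|\le2^{-k-3}r_{n-1}$. As $y\to x$ we have $n\to\infty$, so we may assume $n>l$ and $r_n\le2^{-k-3}r_{n-1}$. Then
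$$\|y-a_{n-1}\|\le\|y-x\|+r_n+2^{-k-1}r_{n-1}\le\tfrac34\,2^{-k}r_{n-1}.$$
In particular $y\in B_0$, so there is $a\in M_{i_n+1}$ with $\|a-y\|<\sigma_{i_n+1}\le r_n$. The step from $B_{n-1}$ to $\B(a;\rho_{i_n+1})$ is $k$-good. Hence the latter ball meets $F_k(\beta)$, and the maximality of $n$ gives
$$d(y;F_k(\beta))\le2\sigma_{i_n+1}=2^{-i_n}r_n\le2^{k+3-i_n}\|y-x\|.$$
This proves the claim.

Let $P$ be porous and $l\ge k$. We show that $\beta$ has a proper finite extension $\beta'$ by $k$-good steps with $F_{k+1}(\beta')\cap P=\emptyset$. This is clear if the last ball of some such extension misses $P$. Otherwise $F_k(\beta)$ lies in the closure of $P$. By the claim, $P$ is then porous at no point of $F_{k+1}(\beta)$, and so it misses this set. Any extension by one $(k+1)$-good step will do.

Given porous sets $P_1,P_2,\dots$, start with a chain $\beta_1$ of one step. Choose successively proper extensions $\beta_{k+1}$ of $\beta_k$ by $k$-good steps with $F_{k+1}(\beta_{k+1})\cap P_k=\emptyset$. The resulting infinite chain shrinks to a point of $A$ that lies in every $F_{k+1}(\beta_{k+1})$, and hence in no $P_k$. $\h$

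Next we build a function that, at every point of $A$, increases at the maximal rate along a subsequence of $\{e_m\}$.

\begin{Lemma}\label{psi} There is a function $\psi:X\to\R$ that is $1$-Lipschitz for $N_0$, satisfies $-2/5\le\psi\le1/5$ on $B_0$, and has
$$\limsup_{m\to\infty}\psi(x+e_m)=\psi(x)+1\ \mbox{ for all }x\in A.$$
\end{Lemma}
{\bf Proof.} Fix a free ultrafilter $\mathcal U$ on $\N$. For a Lipschitz function $g$ put
$$(\Lambda g)(x):=\lim_{\mathcal U}g(x+e_m)-1,\qquad\Delta g:=g-\Lambda g.$$
The operator $\Lambda$ does not increase Lipschitz constants. It commutes with translations, averages, and finite maxima and minima. Therefore
\begin{equation}\label{lat}
\Delta\max\{g_1,g_2\}\le\max\{\Delta g_1,\Delta g_2\},\qquad\Delta\min\{g_1,g_2\}\le\max\{\Delta g_1,\Delta g_2\}.
\end{equation}
The number $(\Delta g)(x)$ depends only on the restriction of $g$ to $x+Y$, up to an additive constant.

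Let $g=\|\cdot\|$. By (\ref{l1}), $(\Lambda^jg)(0)=0$ for all $j$, and so $|\Lambda^jg|\le g$. The average $\omega:=\frac1k\sum_{j=0}^{k-1}\Lambda^jg$ satisfies
$$\Delta\omega=(g-\Lambda^kg)/k\le2g/k.$$
For $n\ge0$ put $\gamma_n:=\rho_{(n+2)^2}$. Taking $k$ large, we obtain functions $\omega_n$ that are $1$-Lipschitz for $\|\cdot\|$ and satisfy $\omega_n(0)=0$ and $\Delta\omega_n\le\gamma_n$ on $\B$.

Put $\psi_0:=\omega_0$. For $i\in I_n$ and $a\in M_i$ define
\begin{align*}
g_a(x)&:=\psi_{i-1}(a)-5\rho_i+\omega_n(x-a),\\
h_a(x)&:=\max\{\psi_{i-1}(x)-8\rho_i,\ g_a(x)\}+2^{-i}\nu(x-a),\\
\psi_i(x)&:=\min\Big\{\psi_{i-1}(x),\ \inf_{a\in M_i}h_a(x)\Big\}.
\end{align*}
Then $\psi_{i-1}-8\rho_i\le\psi_i\le\psi_{i-1}$, and by induction $\psi_i$ is $1$-Lipschitz for $\|\cdot\|+(1-2^{-i})\nu$. Since $8\sum_{i\ge1}\rho_i\le\rho_0$, the functions $\psi_i$ converge uniformly to a function $\psi$ with the required Lipschitz constant and bounds.

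We claim that for $x\in B_0$ and $i\in I_n$:\\[1ex]
{\bf(a)} $\Delta\psi_i(x)\le\max\{\Delta\psi_{i-1}(x),\gamma_n\}$;\\
{\bf(b)} $\Delta\psi_i(x)\le\gamma_n$ if $\Delta\psi_{i-1}(x)\le\rho_i$ and $\|x-a\|\le\rho_i$ for some $a\in M_i$.

\medskip
On the coset $x+Y$ we have $h_a\ge\psi_{i-1}$ unless $\nu(x-a)<2^{i+3}\rho_i=\sigma_i/8$. By (\ref{net}) this happens for at most one $a$. So on this coset $\psi_i=\min\{\psi_{i-1},h_a\}$ for a single $a$, and $\nu(\cdot-a)$ is constant. Since $x-a\in\B$, (a) follows from (\ref{lat}).

In (b), the point $a$ of the hypothesis is this single point. We have $|\psi_{i-1}(x)-\psi_{i-1}(a)|\le2\rho_i$ and $|\omega_n(x-a)|\le\rho_i$, so
$$\psi_{i-1}(x)-8\rho_i\le g_a(x)\le\psi_{i-1}(x)-2\rho_i.$$
Consequently,
$$\psi_i(x)=g_a(x)+2^{-i}\nu(x-a)\le\psi_{i-1}(x)-\rho_i\le\Lambda\psi_{i-1}(x).$$
Also $\Lambda h_a(x)\ge\Lambda g_a(x)+2^{-i}\nu(x-a)\ge\psi_i(x)-\gamma_n$. Since $\Lambda\psi_i(x)=\min\{\Lambda\psi_{i-1}(x),\Lambda h_a(x)\}$, this proves (b).

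Let $x\in A$. We show by induction that $\Delta\psi_{n^2-1}(x)\le\gamma_{n-1}$. This holds for $n=1$. If it holds for $n$, then (a) gives $\Delta\psi_{i-1}(x)\le\gamma_{n-1}\le\rho_i$ for all $i\in I_n$. By the definition of $A$, (b) applies to some $i\in I_n$. By (a), the bound $\gamma_n$ then persists to the end of $I_n$. In the limit $\Delta\psi(x)\le0$, so $\limsup_m\psi(x+e_m)\ge\psi(x)+1$. The reverse inequality holds because $N_0(e_m)=1$. $\h$

The last lemma improves the norm while keeping the lengths of the $e_m$ close to $1$.

\begin{Lemma}\label{norm} There is an equivalent LUR, Fr\'echet smooth norm $N$ on $X$ such that $N(x)>N_0(x)$ for all $x\ne0$ and $N(e_m)\to1$.
\end{Lemma}
{\bf Proof.} Since $X$ is separable and reflexive, it has an equivalent norm $|\cdot|\ge N_0$ whose dual norm $|\cdot|_*$ is LUR and Fr\'echet smooth \cite[Chapter II]{DGZ}. On $X^*$ define
$$q_m(x^*):=\Big((1-\tfrac1m)\la x^*,e_m\ra^2+\tfrac1m|x^*|_*^2\Big)^{1/2},\qquad q:=\sup_{m\ge1}q_m.$$
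Then $|\cdot|_*=q_1\le q\le N_0^*$. So $q$ is the dual of an equivalent norm $N_1\ge N_0$, and $N_1(e_m)\le(1-1/m)^{-1/2}$ for $m\ge2$. Since $e_m\to0$ weakly, near each nonzero point $q$ is the maximum of finitely many of the strictly convex, Fr\'echet smooth norms $q_m$. In particular $q$ is strictly convex.

Suppose that $x_k^*\to x^*$ weakly and $q(x_k^*)\to q(x^*)$, and choose $m$ with $q_m(x^*)=q(x^*)$. Then $\limsup_k|x_k^*|_*\le|x^*|_*$, so $x_k^*\to x^*$ in norm. Thus $q$ is also Kadec, and $N_1$ is Fr\'echet smooth by \v Smulyan's criterion.

The norm $N_1$ is Kadec as well. Let $x_k\to x$ weakly with $N_1(x_k)=N_1(x)=1$, and take $x^*$ with $q(x^*)=\la x^*,x\ra=1$. Then $x_k\in\partial_{\eta_k}q(x^*)$ with $\eta_k\to0$. The Br{\o}ndsted--Rockafellar theorem gives $y_k^*\to x^*$ and $y_k\in\partial q(y_k^*)$ with $x_k-y_k\to0$. For some $m_0$ and all large $k$, the point $y_k$ is a convex combination of the gradients $\nabla q_m(y_k^*)$ with $m\le m_0$. These converge in norm by (F3). So $\{x_k\}$ is relatively compact, and $x_k\to x$.

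Let $\{x_j^*\}$ be dense in the dual unit ball, and put
$$N(x)^2:=N_1(x)^2+\sum_{j\ge1}2^{-j}\la x_j^*,x\ra^2.$$
Then $N$ is Fr\'echet smooth, $N>N_0$ away from $0$, and $N(e_m)\to1$. Suppose that $2N(x)^2+2N(x_k)^2-N(x+x_k)^2\to0$. By convexity of each term, $N_1(x_k)\to N_1(x)$ and $\la x_j^*,x_k-x\ra\to0$ for every $j$. Hence $x_k\to x$ weakly, and then in norm. So $N$ is LUR. $\h$

\medskip
\noindent{\bf Proof of Theorem \ref{nonporous}.} Measure distances in the norm $N$ of Lemma \ref{norm}, and put $\O:=\{w\;|\;\psi(w)\ge1/2\}$. The set $A$ is not $\sigma$-porous by Lemma \ref{A}. Let $x\in A$ and $t:=1/2-\psi(x)$, so that $0<t<1$ and $x\notin\O$. Every $w\in\O$ satisfies
\begin{equation}\label{strict}
N(w-x)>N_0(w-x)\ge\psi(w)-\psi(x)\ge t.
\end{equation}
For $t<t'\le1$ we have $\psi(x+t'e_m)\ge\psi(x+e_m)-(1-t')$. By Lemma \ref{psi}, $x+t'e_m\in\O$ for infinitely many $m$. So there is a weakly null sequence $\{v_k\}$ with $x+v_k\in\O$ and $N(v_k)\to t$. Together with (\ref{strict}), this shows that $d(x;\O)=t$ and proves (i).

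If $x^*\in\Hat\partial d(x;\O)$, then Lemma \ref{key} gives
$$\inf(N+x^*)=\lim_k\,[N(v_k)+\la x^*,v_k\ra]=t>0.$$
But $N+x^*$ vanishes at the origin. This proves (ii). $\h$

\begin{Remark}{\rm Two questions are left open. Theorems \ref{porous} and \ref{nonporous} do not cover spaces that have the Banach--Saks property but no equivalent asymptotically uniformly smooth norm. We also do not know whether G\^ateaux smoothness of the kernel already forces generic Fr\'echet differentiability in Theorem \ref{main}.}
\end{Remark}

\end{document}
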